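# Hereditary strong duality under a simple constraint qualification

Claude

*Autonomous unpublished manuscript*

We study linear programs in a Banach space, constrained by an equation $Ax=b$ and an arbitrary system of continuous homogeneous linear inequalities, under the constraint qualification of Borwein and Wolkowicz. Their finite rank and local compactness hypotheses are replaced by one estimate on basic multipliers. In reflexive spaces this estimate, together with closedness of the range of the adjoint, is necessary and sufficient for the qualification to yield strong duality for all subsystems and all right-hand sides; see Theorem 3.2. We apply the result to discrete convex interpolation with infinitely many data.

*Key words:* Infinite dimensional linear programming, constraint qualification, quasi-interior, basic solution, subsystem, error bound.

## 1. Introduction

Let $X$ be a real Banach space, $Y$ a normed space, and $A:X\to Y$ a continuous linear operator with adjoint $A'$. This paper concerns the pair of programs

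$$p=\inf\{cx: Ax=b,\ x\in S\},\tag{P}$$

$$d=\sup\{yb: c-A'y\in S^+,\ y\in Y^*\}.\tag{D}$$

Here $c\in X^*$,

$$S=\{x\in X: tx\ge0\text{ for all }t\in\mathcal P\}$$

for a given set $\mathcal P\subset X^*$, and $S^+$ is the cone of continuous linear functionals nonnegative on $S$. Every closed convex cone has this form. We write $F$ for the feasible set of (P).

Borwein and Wolkowicz [5] introduced the constraint qualification

$$F\ne\emptyset\quad\text{and}\quad\overline{\operatorname{cone}}\,(F-S)=X.\tag{CQ}$$

For finite $p$, their Theorem 3.1 gives $p=d$, with $d$ attained, in three cases:

- (CQ) holds and $A$ has finite rank;
- (CQ) holds, $S^+$ is w\*-locally compact and $\mathcal R(A')$ is w\*-closed;
- $A$ has finite rank and $S$ is polyhedral.

Some hypothesis beyond (CQ) and closed range is needed.

**Example 1.1.** Let $X=\mathbb R\times\ell_2$, $A(\tau,w)=w$ and $b=(4^{-k})_k$. Define $S$ by the inequalities $2^{-k}\tau+w_k\ge0$, $k\ge1$. Feasibility means $w=b$ and $\tau\ge0$, so $\hat x=(0,b)$ minimizes $c(\tau,w)=\tau$. The convex cone generated by $\hat x-S$ contains $\pm(1,-(2^{-k})_k)$ and every finitely supported $(0,w)$. It is therefore dense, and (CQ) holds. If $y$ were dual feasible with $yb=p$, then $c-A'y$ would be nonpositive on this dense cone. Thus $c=A'y$, which is false.

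Later work has followed three main lines. The first uses generalized interiors: the quasi relative interior for finitely many equations [4], and, for infinitely many, the requirement that $A(S)-b$ generate the whole space or a closed subspace [1, 11, 17]. The second characterizes duality by the closedness of an auxiliary cone, which must then be verified; see [13] for recent results and references. The third relates error bounds to bounded decompositions in the polar cone [9, 10, 15]. For a single system, error bounds are strictly stronger than the existence of multipliers [2]. There are also sufficient conditions of constant rank type, formulated with Schauder bases [3].

The hypotheses of [5] are *hereditary*: they survive the deletion of inequalities. In reflexive spaces we determine the weakest hereditary hypothesis on $A$ and $\mathcal P$ under which (CQ) yields strong duality. It consists of closed range and the estimate (B) below, which involves only finite families of inequalities that are linearly independent on the null space of $A$.

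Theorem 3.1 gives sufficiency, with a multiplier bound and an error bound. For closed cones in Banach spaces it contains all three cases above ([5] is stated for normed spaces). It also covers programs for which neither the interior conditions nor a uniform Hoffman estimate hold. The harder result is the converse, Theorem 5.1. This converse concerns the family of all subsystems; (B) is not necessary for one program taken alone.

Section 2 introduces (B) and compares it with the known hypotheses. The main results are in Section 3, and examples follow in Section 4. Section 5 constructs a subsystem without strong duality when (B) fails.

## 2. Preliminaries and the basic estimate

Let $N$ be the null space of $A$ and $B_N$ its closed unit ball. For $s\in X^*$ put $\|s\|_N=\sup\{sn:n\in B_N\}$. The range $\mathcal R(A')$ is w\*-closed exactly when it equals $N^\perp$. By $\operatorname{cone}$ we always mean the convex cone generated.

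For $\mathcal Q\subset\mathcal P$, let $S_{\mathcal Q}=\{x:tx\ge0\text{ for all }t\in\mathcal Q\}$. Replacing $S$ by $S_{\mathcal Q}$ gives the *subsystem* program $(\mathrm P_{\mathcal Q})$. We say that *strong duality* holds for a set of constraints if, for every $c$ with $p$ finite, $p=d$ and $d$ is attained. Weak duality and complementary slackness follow from

$$cx-yb=(c-A'y)x\qquad(Ax=b).\tag{2.1}$$

A point $q\in S$ is *quasi-interior* if $\operatorname{cone}(q-S)$ is dense in $X$. No nonzero element of $S^+$ vanishes at such a point, and a feasible quasi-interior point gives (CQ). Note also that (CQ) makes $S-S$ dense.

**Definition 2.1.** A finite set $J\subset\mathcal P$ is *basic* if the restrictions of its elements to $N$ are linearly independent. A functional is *basic* if it lies in $\operatorname{cone}J$ for some basic $J$. The *basic estimate* holds if there are $K\ge0$ and $e\in S$ such that

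$$\|s\|\le K\|s\|_N+se\quad\text{for every basic }s.\tag{B}$$

Condition (B) does not involve $b$, and it passes to every subsystem. With $e=0$ it is a uniform version of the estimate behind Hoffman's theorem [9], and a one-sided analogue of the Riesz frame property [8]. Casazza [7] studied the related question of what follows when every subfamily of a frame is a frame for its closed span.

**Proposition 2.1.** *Under* (CQ), *condition* (B) *is equivalent to each of the following.*

*There are $K\ge0$ and $z_1,\dots,z_r\in X$ such that*

$$\|s\|\le K\|s\|_N+\sum_{i=1}^r|sz_i|\quad\text{for every basic }s.\tag{2.2}$$

*There are $L\ge0$ and $\hat x\in F$ such that*

$$\|s\|\le L(\|s\|_N+s\hat x)\quad\text{for every basic }s.\tag{2.3}$$

*If* (B) *holds with $e=0$, then* (2.3) *holds for every $\hat x\in F$, without* (CQ).

**Proof.** Only the implication from (2.2) to (2.3) needs proof. Approximate each $\pm z_i$ within $1/(2r)$ by a point of $\lambda_i^\pm x_i^\pm-S$, where $\lambda_i^\pm\ge0$ and $x_i^\pm\in F$. For $s\in S^+$,

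$$|sz_i|\le\frac{\|s\|}{2r}+s(\lambda_i^+x_i^++\lambda_i^-x_i^-).$$

By convexity, the vectors in parentheses sum to $\lambda\hat x$ with $\lambda\ge0$ and $\hat x\in F$. Take $L=2\max\{K,\lambda\}$. □

**Proposition 2.2.** (a) *Assume* (CQ). *The inequality in* (2.2) *holds for all $s\in S^+$, with suitable $K$ and $z_i$, in each of these cases: $A$ has finite rank; $S^+$ is w\*-locally compact; $\operatorname{cone}(A(S)-b)$ is closed in $\mathcal R(A)$.*

(b) *If $\mathcal P$ is finite, then* (B) *holds with $e=0$.*

(c) *Property* (2.2) *persists when finitely many continuous scalar equations are added to $Ax=b$.*

**Proof.** (a) In the first case, write $X=N\oplus\operatorname{span}\{z_i\}$ and use the boundedness of the projections.

In the second case, some set $\{s\in S^+:\max_i|sz_i|\le1\}$ is w\*-compact, hence norm bounded. Homogeneity gives the estimate after rescaling the $z_i$.

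In the third case, (CQ) makes $\operatorname{cone}(A(S)-b)$ dense in $\mathcal R(A)$, hence equal to it. Thus $X=\bigcup_k(S-kx+kB_N)$ for $x\in F$. By Baire's theorem, the closure of one of these sets contains a ball with some centre $z$ and radius $\rho>0$. Then $\rho\|s\|\le k\|s\|_N+s(z+kx)$ on $S^+$.

(b) There are finitely many basic sets, and $\|\cdot\|_N$ is a norm on the span of each.

(c) The new null space $N_1$ has finite codimension in $N$. Hence $\|s\|_N\le C\|s\|_{N_1}+\sum_j|sn_j|$ for some $C$ and finitely many $n_j\in N$. Every set that is basic for $N_1$ is basic for $N$. □

## 3. Main results

To pass from finite families to the whole system we use either of two conditions:

(T1) $B_N$ is compact in the weakest topology making every $t\in\mathcal P$ continuous.

(T2) $\operatorname{cone}\mathcal P$ is norm dense in $S^+$.

Condition (T1) passes to subsystems. It holds if $N$ is reflexive. It also holds if $X$ is a dual space, $N$ is w\*-closed and the elements of $\mathcal P$ are w\*-continuous. Condition (T2) holds in any Banach space if $\mathcal P$ is finite or $\mathcal P=S^+$.

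**Lemma 3.1.** *Assume* (2.3) *and either* (T1) *or* (T2). *If $z\in\mathbb R_+\hat x+N$ and $\rho>L\operatorname{dist}(z,S)$, then $z+\rho(\hat x+n)\in S$ for some $n\in B_N$.*

**Proof.** Put $\delta=\operatorname{dist}(z,S)$. We first show that

$$sz+L\delta(s\hat x+\|s\|_N)\ge0\qquad(s\in\operatorname{cone}\mathcal P).\tag{3.1}$$

For basic $s$ this follows from $sz\ge-\delta\|s\|$ and (2.3). For general $s$ we use Carathéodory's reduction. Suppose that $s=\sum_{t\in J}\lambda_tt$, with all $\lambda_t>0$ and $J$ not basic. Some nontrivial combination $u=\sum_J\mu_tt$ vanishes on $N$. Since every $t\hat x\ge0$, its sign can be chosen so that $u\hat x\ge0$ and some $\mu_t>0$. Subtracting a suitable positive multiple of $u$ from $s$ removes a coefficient and keeps the others nonnegative. This preserves $s|_N$ and does not increase $s\hat x$, so it does not increase the left side of (3.1). Induction on $|J|$ proves (3.1).

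Let $C=z+L\delta(\hat x+B_N)$. Then (3.1) says that $\sup_Cs\ge0$ for $s\in\operatorname{cone}\mathcal P$.

Under (T2) this extends to $s\in S^+$, and separation gives $\operatorname{dist}(C,S)=0$. Under (T1), for finite $J\subset\mathcal P$, the image of $C$ under $x\mapsto(tx)_{t\in J}$ is compact and convex. It cannot be strictly separated from $\mathbb R^J_+$, so $C$ meets $S_J$. By compactness, $C$ meets $S$.

Choose $\varepsilon\in(0,1)$ with $L\delta/(1-\varepsilon)\le\rho$. In either case there is $z_1\in C$ with $\operatorname{dist}(z_1,S)\le\varepsilon\delta$. Since $z_1\in\mathbb R_+\hat x+N$, the step can be repeated. By completeness, the iterates converge to a point $z+\rho'(\hat x+n')\in S$ with $0\le\rho'\le\rho$ and $n'\in B_N$. Add $(\rho-\rho')\hat x$ and put $n=\rho'n'/\rho$. □

**Theorem 3.1.** *Let $\mathcal R(A')$ be w\*-closed, and assume* (T1) *or* (T2). *Suppose that either*

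(a) (CQ) *and* (B) *hold, or*

(b) *$F\neq\emptyset$ and* (B) *holds with $e=0$.*

*Let $L$ and $\hat x$ be as in* (2.3). *If $p$ is finite, then $p=d$, and $d$ is attained at some $y$ with*

$$\|c-A'y\|\le L(\|c\|_N+c\hat x-p).\tag{3.2}$$

*Every solution $x^\ast$ of* (P) *satisfies $(c-A'y)x^\ast=0$. Moreover,*

$$\operatorname{dist}(z,F)\le L(1+\|z-\hat x\|)\operatorname{dist}(z,S)\qquad(Az=b).\tag{3.3}$$

**Proof.** Let $Az=b$ and $\rho>L\operatorname{dist}(z,S)$. Lemma 3.1 provides $n\in B_N$ with

$$x=\frac{z+\rho(\hat x+n)}{1+\rho}\in F.$$

Since $\|z-x\|\le\rho(1+\|z-\hat x\|)$, we obtain (3.3). Let $M$ be the right side of (3.2). The inequality $cx\ge p$ gives, on letting $\rho$ decrease,

$$p-cz\le M\operatorname{dist}(z,S)\qquad(z\in\hat x+N).$$

The function $M\operatorname{dist}(\cdot,S)$ is continuous and sublinear. The Hahn–Banach sandwich theorem therefore gives $s\in X^*$ such that

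$$-s\le M\operatorname{dist}(\cdot,S)\ \text{ on }X,\qquad p-cz\le-sz\ \text{ for }z\in\hat x+N.$$

The first inequality gives $s\in S^+$ and $\|s\|\le M$. The second gives $c-s\in N^\perp$ and $(c-s)\hat x\ge p$. Thus $c-s=A'y$ with $yb\ge p$, and (2.1) completes the proof. □

By Proposition 2.2, the three cases of [5, Theorem 3.1] follow in our setting: take $\mathcal P=S^+$ in the first two and $\mathcal P$ finite in the third.

Under (T1), the same $L$ and $\hat x$ serve for every subsystem with right-hand side $b$. For this purpose the least constant in (2.3) cannot be improved. Indeed, let $J$ be basic and $c\in\operatorname{cone}J$. Some point of $\hat x+N$ is annihilated by $J$, so $(\mathrm P_J)$ has value $0$. The only element of $S_J^+=\operatorname{cone}J$ agreeing with $c$ on $N$ is $c$ itself. Hence (3.2) for these programs is exactly (2.3).

We now state the characterization. Its proof uses Theorem 5.1, which is proved independently.

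**Theorem 3.2.** *Suppose that* (P) *satisfies* (CQ) *for at least one right-hand side. Assume either that $X$ is reflexive, or that* (T1) *holds and $S$ has a quasi-interior point. Then the following are equivalent:*

(i) *$\mathcal R(A')$ is w\*-closed and* (B) *holds.*

(ii) *For every $\mathcal Q\subset\mathcal P$ and every $b$, if $(\mathrm P_{\mathcal Q})$ satisfies* (CQ), *then strong duality holds for it.*

(iii) *For some nonempty open $U\subset X$, the assertion in* (ii) *holds for all at most countable $\mathcal Q$ and all $b\in A(U)$.*

**Proof.** Since (B) and (T1) pass to subsystems, Theorem 3.1 shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Take $\mathcal Q=\emptyset$, $b\in A(U)$ and $c\in N^\perp$. Then (CQ) holds and $c$ is constant on the feasible set, so dual feasibility gives $c\in\mathcal R(A')$. Thus $\mathcal R(A')=N^\perp$. If (B) failed, Theorem 5.1 would contradict (iii). □

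In this setting, then, the mere existence of multipliers in (ii) forces the uniform bounds (3.2) and (3.3).

**Corollary 3.1.** *Under the hypotheses of Theorem* 3.1, *let $f:X\to\mathbb R$ be continuous and convex, with $\mu=\inf_Ff$ finite. Then there is $y\in Y^\ast$ such that*

$$f(x)-y(Ax-b)\ge\mu\qquad(x\in S).$$

*If $X$ is a Hilbert space, the element of least norm in $F$ is the metric projection of some $A'y$ onto $S$.*

**Proof.** The sandwich theorem gives $c\in X^*$ and $\alpha\in\mathbb R$ with $c+\alpha\le f$ on $X$ and $c+\alpha\ge\mu$ on $F$. Theorem 3.1 gives $y$ with $c-A'y\in S^+$ and $yb\ge\mu-\alpha$. This proves the inequality. For $f=\frac12\|\cdot\|^2$, it shows that the element of least norm minimizes $\|x-A'y\|$ over $S$. □

## 4. Examples and applications

The work in [5] arose from the constrained interpolation problem of [14], which has finitely many data. For general operators between Hilbert spaces, the projection formula of Corollary 3.1 is known provided a dual solution exists [16]. Our first example establishes that existence for a discrete problem with infinitely many data.

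**Example 4.1.** Let $X=\ell_2$, indexed by $i\ge0$, and let $\mathcal P$ consist of the functionals

$$t_ix=x_{i-1}-2x_i+x_{i+1},\qquad i\ge1.$$

Thus $S$ is the cone of convex sequences. Given integer nodes $0=\nu_0<\nu_1<\cdots$, let $Ax=(x_{\nu_k})_k$. This operator maps onto $\ell_2$, so its adjoint has closed range. The sequences $w_j=((j-i)_+)_i$, $j\ge1$, lie in $S$ and span a dense subspace. Hence $q=\sum2^{-j}w_j$ is quasi-interior, and (CQ) holds for $b=Aq$.

We claim that *(B) holds if and only if the gaps $\nu_{k+1}-\nu_k$ are bounded, and that it then holds with $e=0$.*

For $s=\sum\lambda_it_i$, put $\lambda_0=0$. Then $\|s\|\le4\|\lambda\|$, while $\|s\|_N$ is the $\ell_2$ norm of the second differences of $\lambda$ away from the nodes. For $k\ge1$, let $H_k$ be the sequence that is linear between nodes, equals $1$ at $\nu_k$, and vanishes at the other nodes. The functional $u_k=\sum_iH_k(i)t_i$ vanishes on $N$.

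Suppose that the gaps are at most $g$, and let $s$ be basic. Write $\lambda=\ell+r$, where $\ell=\sum_k\lambda_{\nu_k}H_k$. On each gap, $r$ vanishes at the endpoints and is determined by the second differences of $\lambda$ in the interior. Only finitely many gap lengths occur, so $\|r\|\le C_g\|s\|_N$.

Since $u_k|_N=0$ and $s$ is basic, for each $k$ there is $i$ with $H_k(i)\ge1/g$ and $\lambda_i=0$. As $\lambda\ge0$,

$$0\le\lambda_{\nu_k}/g\le\ell_i=-r_i.$$

Each $i$ serves at most two values of $k$. Therefore

$$\|\ell\|^2\le g\sum_k\lambda_{\nu_k}^2\le2g^3\|r\|^2,$$

which proves (B) with $e=0$.

Conversely, consider a gap $g=\nu_{k+1}-\nu_k\ge3$ with $k\ge1$. Put

$$\lambda_i=H_k(i)\quad(i\le\nu_k),\qquad \lambda_i=\Big(\frac{(\nu_{k+1}-1-i)_+}{g-1}\Big)^2\quad(i\ge\nu_k).$$

No nonzero sequence supported in the support of $\lambda$ is linear between nodes, so $s=\sum\lambda_it_i$ is basic. We have $\|s\|_N\le2(g-1)^{-3/2}$, and the coordinate at $\nu_k$ gives $\|s\|\ge(g-1)^{-1}$. Along gaps tending to infinity, $s/\|s\|$ tends weakly to zero and $\|s\|_N/\|s\|\to0$. Thus (B) fails.

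For bounded gaps, strong duality and the projection formula therefore hold for all consistent data. For unbounded gaps, some subsystem satisfies (CQ), for some data, without strong duality.

None of the cases of Proposition 2.2(a) applies here, because the unit vectors $u_k/\|u_k\|\in S^+\cap N^\perp$ tend weakly to zero.

**Example 4.2.** Take bounded gaps in Example 4.1 and add finitely many continuous moment equations. The range of the adjoint remains closed. By Propositions 2.1 and 2.2(c), strong duality holds whenever (CQ) does. The vectors $u_k$ still exclude Proposition 2.2(a).

The term $se$ may now be indispensable. Let the nodes be the even integers, and prescribe the value of $\psi=\sum_{i\text{ odd}}2^{-i}t_i$. For odd $i$ we have $t_ix=-2x_i$ on the old null space. Since $\psi$ has infinitely many terms, every finite set of these $t_i$ remains basic. The partial sums of $\psi$ are therefore basic, and they converge to a nonzero functional vanishing on the new null space. So (B) holds, but not with $e=0$.

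**Example 4.3.** Subsystems cannot be omitted from Theorem 3.2. Take bounded gaps in Example 4.1, but describe the same cone by $\mathcal P=S^+$. Strong duality for the full program is unaffected. Every element of $S^+\setminus N^\perp$ is now basic, and these elements are dense in $S^+$. Thus (B) would extend to all of $S^+$, which the vectors $u_k$ forbid.

**Example 4.4.** The assumption "(T1) or (T2)" cannot be omitted from Theorem 3.1. Give $X=\mathbb R\times c_0(\mathbb N^2)\times c_0$ the maximum norm. Let $A(\tau,u,w)=w$ and $b=(4^{-k})_k$, and take the inequalities

$$2^{-k}\tau+u_{kj}+w_k\ge0,\qquad k,j\ge1.$$

A nonnegative combination $s$ with coefficients $\lambda_{kj}$ satisfies $\|s\|\le3\sum\lambda_{kj}\le3\|s\|_N$, so (B) holds. Letting $j\to\infty$ shows that feasible points have $\tau\ge0$. As in Example 1.1, the point $(0,0,b)$ is quasi-interior and minimizes $\tau$, and strong duality fails.

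## 5. Duality without the basic estimate

For a finite dimensional subspace $V\subset X^*$, write

$$|x|_V=\max\{vx:v\in V,\ \|v\|\le1\}.$$

We use two classical facts.

First, by Helly's theorem, every linear functional $\xi$ on $V$ is evaluation at some $x\in X$ with $\|x\|\le2\|\xi\|$.

Second, let $J\subset X^*$ be finite, $z\in S_J$, $s\in\operatorname{cone}J$ and $sz\le\theta^2$, where $\theta>0$. Then there are $z'\in S_J$ and $s'\in\operatorname{cone}J$ with

$$s'z'=0,\qquad\|z'-z\|\le\theta,\qquad\|s'-s\|\le\theta.\tag{5.1}$$

This is the Brøndsted–Rockafellar theorem [6] for the indicator function of $S_J$.

The failure of (B) initially supplies only single functionals that are small at prescribed points. The next lemma makes the whole span of their support small.

**Lemma 5.1.** *Suppose that $S-S$ is dense and* (B) *fails. Given a finite $Z\subset X$ and $\varepsilon>0$, there are a basic set $J$, a functional $\sigma\in\operatorname{cone}J$ and a point $m\in N$ such that, with $V=\operatorname{span}J$,*

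$$\|\sigma\|_N=\sigma m=1,\qquad\|m\|\le2,\qquad|z|_V\le\varepsilon\quad(z\in Z\cup\{m\}).$$

**Proof.** Approximating by differences of elements of $S$ and reducing $\varepsilon$, we may assume that $Z=\{z_1,\dots,z_r\}\subset S$.

Let $\eta>0$. Since (B) fails for $K=1/\eta$ and $e=\eta^{-1}\sum z_i$, there are a basic $J_0$ and $s_0\in\operatorname{cone}J_0$ with

$$\|s_0\|=1,\qquad\|s_0\|_N<\eta,\qquad s_0z_i<\eta\quad(1\le i\le r).$$

For $i=1,\dots,r$, apply (5.1) to $J_{i-1}$, $z_i$ and $s_{i-1}$, with $\theta_i^2=\eta+s_{i-1}z_i$. Call the resulting pair $z_i',s_i$, and put

$$J_i=\{t\in J_{i-1}:tz_i'=0\}.$$

Since $z_i'\in S_{J_{i-1}}$ and $s_iz_i'=0$, we have $s_i\in\operatorname{cone}J_i$. Also

$$\theta_i^2\le2\eta+(\theta_1+\dots+\theta_{i-1})\|z_i\|,$$

so every $\theta_i$ tends to zero with $\eta$. Fix $\eta$ so small that all $\theta_i\le\varepsilon$, $s_r\ne0$ and $\|s_r\|_N\le\varepsilon\|s_r\|$. Every subspace $V$ of $\operatorname{span}J_r$ annihilates each $z_i'$, and hence satisfies $|z_i|_V\le\varepsilon$.

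Let $\sigma$ maximize the norm on the compact set $\{v\in\operatorname{cone}J_r:\|v\|_N=1\}$. Then $\kappa=\|\sigma\|\ge1/\varepsilon$. Let $J\subset J_r$ consist of the elements with positive coefficient in $\sigma$. Thus $\sigma$ is interior to $\operatorname{cone}J$ in $V=\operatorname{span}J$.

Choose $\xi\in V^*$ of norm one with $\xi(\sigma)=\kappa$. The convex function $\kappa\|v\|_N-\xi(v)$ is nonnegative on $\operatorname{cone}J$ and zero at $\sigma$. This local minimum is global, so $\xi(v)\le\kappa\|v\|_N$ on $V$.

Apply Helly's theorem to $V|_N\subset N^*$. It gives $m\in N$ with $\|m\|\le2$ and $vm=\xi(v)/\kappa$ for $v\in V$. Then $\sigma m=1$ and $|m|_V=1/\kappa\le\varepsilon$. □

We next choose a sequence of such spans on which values can be prescribed independently. The selection follows the usual construction of basic and w\*-basic sequences; compare [12].

**Lemma 5.2.** *Suppose that* (B) *fails. Assume either that $S$ has a quasi-interior point, or that $X$ is reflexive and $S-S$ is dense. Let $x_0\in X$. There are basic sets $J_k$, with spans $V_k$ and seminorms $|\cdot|_k=|\cdot|_{V_k}$, and elements $\sigma_k\in\operatorname{cone}J_k$, $m_k\in2B_N$, with the following properties.*

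(a) *$\|\sigma_k\|_N=\sigma_km_k=1$, and $|z|_k\le4^{-k-1}$ for $z\in\{x_0,m_1,\dots,m_k\}$.*

(b) *If $\xi_k\in V_k^\ast$ and $\sum\|\xi_k\|<\infty$, there is $x\in X$ with $\|x\|\le16\sum\|\xi_k\|$ and $vx=\xi_k(v)$ for all $k$ and $v\in V_k$.*

(c) *If $\mathcal Q$ is a union of some of the $J_k$, and $tx>0$ for every $t\in\mathcal Q$, then $x$ is quasi-interior to $S_{\mathcal Q}$.*

**Proof.** We construct finite sets $Z_1\subset Z_2\subset\cdots$. Let $Z_1$ contain $x_0$, and also a quasi-interior point $q$ of $S$ if one exists. Given $Z_k$, obtain $J_k,\sigma_k,m_k$ from Lemma 5.1 with $\varepsilon=4^{-k-1}$. Put $W_k=V_1+\dots+V_k$ and $W_0=\{0\}$. Choose a finite subset $D_k$ of the unit ball of $X$ with

$$\max_{z\in D_k}wz\ge\tfrac12\|w\|\qquad(w\in W_k).$$

For $k>1$, the set $D_{k-1}$ will have been included in $Z_k$. Hence, for $v\in V_k$ and $w\in W_{k-1}$,

$$\|v+w\|\ge\tfrac12\|w\|-\tfrac1{16}\|v\|.$$

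Together with $\|v+w\|\ge\|v\|-\|w\|$, this gives $\|v\|\le4\|v+w\|$. By Helly's theorem, each unit functional on $V_k$ is therefore represented by a point of norm at most $8$ that is annihilated by $W_{k-1}$. Let $E_k$ consist of such representatives for a finite $\frac14$-net of the unit sphere of $V_k^*$. Set

$$Z_{k+1}=Z_k\cup\{m_k\}\cup D_k\cup E_k.$$

This completes the construction and gives (a).

For (b), choose $z_k\in E_k$ representing $\xi_k/\|\xi_k\|$ within $\frac14$, omitting zero terms. We have $|z_k|_j=0$ for $j<k$ and $\sum_{j>k}|z_k|_j\le\frac14$. Thus $x=\sum\|\xi_k\|z_k$, regarded as a functional on each $V_j$, satisfies

$$\|x\|\le8\sum_k\|\xi_k\|,\qquad\sum_j\big\|x|_{V_j}-\xi_j\big\|\le\tfrac12\sum_k\|\xi_k\|.$$

Repeat with the residuals and sum the resulting series.

For (c), let $X_0$ be the subspace of points annihilated by all but finitely many $V_k$. If $z\in X_0$, then $\lambda x-z\in S_{\mathcal Q}$ for large $\lambda$. Hence $\operatorname{cone}(x-S_{\mathcal Q})\supset X_0-S$, and it suffices to show that $X_0-S$ is dense.

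If $q$ exists, (b) gives $\operatorname{dist}(q,X_0)\le16\sum_{k>r}|q|_k$ for every $r$. Thus $q\in\overline{X_0}$, which suffices.

If $X$ is reflexive, let $v\in X_0^\perp$. For every $r$, the functional $v$ lies in the norm closed span of the $V_j$ with $j>r$. By (b), a finite sum $w=\sum v_j$ with $v_j\in V_j$ satisfies $\|v_j\|\le16\|w\|$. Passing to the limit, we get

$$|vz|\le16\|v\|\sum_{j>r}4^{-j-1}\qquad(z\in Z_r).$$

So $v$ vanishes on every $D_k$. These sets together norm the closure of $\bigcup W_k$ within a factor of $2$. Hence $v=0$, and $X_0$ is dense. □

**Theorem 5.1.** *Suppose that* (B) *fails. Assume either that $S$ has a quasi-interior point, or that $X$ is reflexive and $S-S$ is dense. For every nonempty open $U\subset X$ there are a countable $\mathcal Q\subset\mathcal P$, a point $x^\ast\in U$ and $c\in X^\ast$ such that, with $b=Ax^\ast$:*

(i) *$(\mathrm P_{\mathcal Q})$ has a feasible quasi-interior point;*

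(ii) *$x^\ast$ solves $(\mathrm P_{\mathcal Q})$;*

(iii) *no dual feasible $y$ satisfies $yb=cx^\ast$.*

**Proof.** Apply Lemma 5.2 with $x_0\in U$. Properties (b) and (c) persist along subsequences. Property (b) also shows that, for $\mathcal Q=\bigcup_{k\in I}J_k$,

$$\operatorname{dist}(x,\mathcal Q^\perp)\le16\sum_{k\in I}|x|_k,\tag{5.2}$$

where $\mathcal Q^\perp$ is the annihilator in $X$. After discarding finitely many indices, we therefore find $x_1\in U$ annihilated by every remaining $V_k$. Put

$$C_k=\{\psi\in\operatorname{cone}J_k:\|\psi\|_N\le1\}.$$

*Case 1: for some $n_0\in N$, $\max_{\psi\in C_k}|\psi n_0|$ does not tend to zero.*

Pass to a subsequence and choose $\psi_k\in C_k$ with $|\psi_kn_0|\ge\gamma>0$. Let $\mathcal Q$ be the union of the remaining $J_k$. Let $c\in X^*$ extend a w\*-cluster point of $(\psi_k|_N)$ in $N^*$. Then $cn_0\ne0$.

Since $J_k$ is linearly independent, there is $\xi_k\in V_k^*$ that is strictly positive on $J_k$. Scale these functionals so that $\xi_k(\psi_k)\to0$ and $\sum\|\xi_k\|$ is small. Adding to $x_1$ the point supplied by (b), we obtain $x^*\in U$ with

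$$tx^*>0\quad(t\in\mathcal Q),\qquad\psi_kx^*\to0.$$

By (c), $x^*$ is quasi-interior to $S_{\mathcal Q}$. If $x$ is feasible, then $x-x^*\in N$ and $\psi_k(x-x^*)\ge-\psi_kx^*$. Hence $c(x-x^*)\ge0$, so $x^*$ is optimal.

Suppose that $y$ is dual feasible and $yb=cx^*$. By (2.1), $c-A'y\in S_{\mathcal Q}^+$ vanishes at the quasi-interior point $x^*$. Thus $c=A'y$, contradicting $cn_0\ne0$.

*Case 2: for every $n\in N$,*

$$\max_{\psi\in C_k}|\psi n|\to0.\tag{5.3}$$

Take $x^*=x_1$. We first arrange (i). By Farkas' lemma, the functionals on $N$ that are nonnegative on $N\cap S_{J_k}$ are the restrictions of elements of $\operatorname{cone}J_k$. Consequently,

$$\operatorname{dist}(n,N\cap S_{J_k})=\max_{\psi\in C_k}(-\psi n)\to0\qquad(n\in N).$$

The set $O_k=\{n\in N:tn>0\text{ for all }t\in J_k\}$ is open in $N$. It is nonempty because $J_k$ is basic, and so it is dense in $N\cap S_{J_k}$. Each union $\bigcup_{k\ge r}O_k$ is therefore open and dense in $N$.

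By Baire's theorem, some $\hat n\in N$ lies in infinitely many $O_k$. Keep only these indices. By (c), the point $x^*+\hat n$ is feasible and quasi-interior for any union $\mathcal Q$ of the remaining $J_k$.

Next we construct the objective. By a diagonal argument, we may assume that the bounded sequence $(m_k)$ converges as a sequence of functionals on each $V_j$. We choose indices $k_1<k_2<\cdots$ and points $h_i\in N$ such that

$$|h_i|_{k_j}\le4^{-i-j}\ \ (\text{all }i,j),\qquad|\sigma_{k_j}h_i|\le4^{-i-j}\ \ (i\ne j),\qquad\sigma_{k_i}h_i\ge\tfrac12.\tag{5.4}$$

Suppose that the choices with $j<i$ have been made. Choose $l$ so large that, for all remaining $k\ge l$ and all $j<i$,

$$|m_k-m_l|_{k_j}\le16^{-i},\qquad|\sigma_{k_j}(m_k-m_l)|\le16^{-i}.$$

Each earlier $h_j$ is a difference of two terms of $(m_k)$. By (a) and (5.3), the quantities

$$|m_k-m_l|_k,\qquad|\sigma_km_l|,\qquad|h_j|_k,\qquad|\sigma_kh_j|\quad(j<i)$$

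tend to zero as $k\to\infty$. Choose $k_i$ beyond $l$ and the earlier indices so that all of them are at most $16^{-i}$, and put $h_i=m_{k_i}-m_l$. Since $\sigma_{k_i}m_{k_i}=1$ and $16^{-\max\{i,j\}}\le4^{-i-j}$, this gives (5.4).

Let $\mathcal Q=\bigcup_jJ_{k_j}$, and let $c\in X^*$ extend

$$\sum_j2^{-j}\sigma_{k_j}|_N.$$

The series converges in $N^*$ because $\|\sigma_{k_j}\|_N=1$. If $x$ is feasible, then $x-x^*\in N\cap S_{\mathcal Q}$, since $x^*\in\mathcal Q^\perp$. Hence $c(x-x^*)\ge0$, proving (ii).

Finally, suppose that $s=c-A'y\in S_{\mathcal Q}^+$. Then $s$ agrees with $c$ on $N$ and vanishes on the subspace $\mathcal Q^\perp\subset S_{\mathcal Q}$. By (5.2) and (5.4),

$$2^{-i-1}-4^{-i}\le ch_i=sh_i\le16\|s\|\sum_j4^{-i-j}\le6\|s\|\,4^{-i}.$$

This is impossible for large $i$. In Case 2 the dual program is therefore inconsistent, and (iii) follows. □
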